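# Lebesgue-type inequalities with constant close to one for the Weak Chebyshev Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find how many iterations the Weak Chebyshev Greedy Algorithm (WCGA) with weakness parameter $t$ needs to come within a factor $1+\delta$ of the best $m$-term trigonometric approximation in $L_p$, $2\le p<\infty$. For $m\ge C\ln(2/\delta)$ the exact order is $p\,t^{-2}m\,\delta^{-(1-2/p)}$, uniformly in all four parameters. For $p>2$, no number of iterations depending only on $m$ gives the Lebesgue constant one. The upper bound follows from a theorem on redundant dictionaries in Banach spaces, whose exponents are also sharp.

## 1. Introduction

Let $X$ be a real Banach space and let $\mathcal D$ be a dictionary, that is, a set of unit vectors with dense span. A linear combination of at most $m$ elements of $\mathcal D$ is called $m$-sparse. We write $\sigma_m(f_0)$ for the distance from $f_0$ to the set of $m$-sparse elements. A Lebesgue-type inequality bounds the error of an algorithm by a multiple of $\sigma_m(f_0)$. This paper concerns the cost of making that multiple close to one.

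**Problem.** How many greedy iterations guarantee the error $(1+\delta)\sigma_m(f_0)$?

For $f\ne0$ let $F_f$ be a norming functional: $\|F_f\|=1$, $F_f(f)=\|f\|$. The following algorithm was introduced in [T1].

**Weak Chebyshev Greedy Algorithm.** Fix $t\in(0,1]$ and $f_0\in X$, and put $G_0=0$. For $k\ge1$:

1. Choose $\varphi_k\in\mathcal D$ with $|F_{f_{k-1}}(\varphi_k)|\ge t\sup_{g\in\mathcal D}|F_{f_{k-1}}(g)|$.
2. Let $G_k$ be a best approximant to $f_0$ from $\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$.
3. Put $f_k=f_0-G_k$.

If a residual vanishes, all later residuals are zero.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ with normalized measure. The real $d$-variate trigonometric system $\mathcal{RT}^d_p$ consists of the tensor products of $1,\cos kx,\sin kx$, normalized in $L_p(\mathbb T^d)$. Our starting point is Temlyakov's theorem [T4, Theorem 1.2].

**Theorem 1.1** ([T4]). *For $\mathcal D=\mathcal{RT}_p^d$, $2\le p<\infty$, and every $f_0\in L_p$,*
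$$\|f_{C(t,p,d)m\ln(m+1)}\|_p\le C\sigma_m(f_0)_p .$$

Let $N(m,\delta)$ be the least $n$ such that $\|f_n\|\le(1+\delta)\sigma_m(f_0)$ for every $f_0$ and every realization of the WCGA. The method of [T4] was developed further in [DGHKT] and by Garrigós [G], who made the dependence on the Lebesgue constant explicit. For $\mathcal{RT}^d_p$, $p\ge2$, his Theorem 1.16 gives
$$N(m,\delta)\le C(d)\,p\,t^{-2}\,m\,\delta^{-2}\ln(2m/\delta).\tag{1.1}$$
This is the best published bound known to us. Our main result is two-sided.

**Theorem 1.2.** *There are absolute positive constants $C,c,m_0$ with the following property. Let $\mathcal D=\mathcal{RT}_p^d$, $2\le p<\infty$, and $t,\delta\in(0,1]$. Then*
$$N(m,\delta)\le C\,2^d\,p\,t^{-2}\,m\,\delta^{-(1-2/p)},\qquad m\ge1,\tag{1.2}$$
$$N(m,\delta)\ge c\,p\,t^{-2}\,m\,\delta^{-(1-2/p)(1-C/m)},\qquad m\ge m_0.\tag{1.3}$$
*In particular, for $m\ge\max(m_0,\ln(1/\delta))$,*
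$$N(m,\delta)\asymp p\,t^{-2}\,m\,\delta^{-(1-2/p)}$$
*with constants depending only on $d$.*

The case $\delta=1$ of (1.2) is Theorem 1.1 without the logarithm, the inequality asked for in [T2, Open Problem 7.1]. That case is only the first stage of our argument. The main points are the exponent of $\delta$ and the lower bound, which shows that the dependence on $\delta$, $p$ and $t$ is exact.

The result can also be stated for a given number of iterations. Let $\mathcal L(m,n)$ be the least constant such that $\|f_n\|_p\le\mathcal L(m,n)\sigma_m(f_0)_p$ always holds.

**Corollary 1.1.** *Let $2<p<\infty$ and $m\ge m_0$. Then $\mathcal L(m,n)>1$ for every $n$. For $C(t,p,d)m\le n\le2^m$,*
$$\mathcal L(m,n)-1\asymp(m/n)^{p/(p-2)}$$
*with constants depending on $t,p,d$.*

Thus, as $m\to\infty$, the number of iterations in Theorem 1.1 already gives a Lebesgue constant that exceeds one by a quantity of exact order $(\ln m)^{-p/(p-2)}$.

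Section 2 states the general upper bound, and Section 3 proves it. Section 4 contains applications, including (1.2), and shows that the general bound is sharp. Section 5 proves (1.3).

## 2. Lebesgue-type inequalities. General results

Primes denote conjugate exponents. We assume that the modulus of smoothness of $X$ satisfies
$$\rho(u):=\sup_{\|x\|=\|y\|=1}\tfrac12\big(\|x+uy\|+\|x-uy\|\big)-1\le\gamma u^q,\qquad u>0,\tag{2.1}$$
with $1<q\le2$. We also assume uniform convexity of power type $s\in[2,\infty)$:
$$\Big\|\frac{x+y}2\Big\|\le1-\Big(\frac{\|x-y\|}{\mu}\Big)^s,\qquad\|x\|,\|y\|\le1.\tag{2.2}$$
Necessarily $\gamma\ge1/4$, since $\rho(2)\ge1$, and $\mu\ge2$.

Write $\mathcal D=\{g_i\}$. The following condition on an individual sparse element comes from [T4].

**A3.** The element $f=\sum_{i\in T}x_ig_i$ satisfies **A3** with parameters $D$, $V\ge1$, $r\le1$ if
$$\sum_{i\in A}|x_i|\le V|A|^r\Big\|\sum_{i\in A}x_ig_i-\sum_{i\in\Lambda}c_ig_i\Big\|$$
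for all $A\subset T$, all $\Lambda$ disjoint from $A$ with $|A|+|\Lambda|\le D$, and all scalars $c_i$.

As in [T4], we assume $rq'\ge1$. Put
$$B:=2(4\gamma)^{1/(q-1)}(V/t)^{q'}\ge2,\qquad\nu:=\frac{q'}{s'}-1\ge0.$$

**Theorem 2.1.** *Let $X$ satisfy (2.1) and (2.2). Let $f$ be $K$-sparse and satisfy **A3**, and let $\|f_0-f\|\le\epsilon$. For $0<\delta\le1$, the WCGA applied to $f_0$ gives $\|f_n\|\le(1+\delta)\epsilon$ whenever*
$$n\ge5(32\mu)^{q'}BK^{rq'}\delta^{-\nu},\qquad K+n\le D.$$

When $q=s=2$ we have $\nu=0$, and we may let $\delta\to0$.

**Corollary 2.1.** *If in addition $q=s=2$, then $\|f_n\|\le\|f_0-f\|$ for $n\ge C\gamma\mu^2V^2t^{-2}K^{2r}$, $K+n\le D$.*

The bound in [G], which does not use (2.2), has $\delta^{-q'}\ln(2U/\delta)$ in place of $\delta^{-\nu}$. Here $U$ is an unconditionality constant. Note that $\nu<q'-1$.

Nguyen and Petrova [NP] combined smoothness and uniform convexity in greedy minimization over an orthonormal basis. They assume that the global minimizer is sparse, and their rate has the exponent $1/\nu$. The case $\nu\ge1/2$ of Stage 2 below adapts their argument to an arbitrary sparse competitor.

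## 3. Proofs

We begin with a counting lemma. The idea of charging iterations to captured elements of the support goes back to Zhang [Z]; see also [LivT] and [T4]. Write $\|x_A\|_1=\sum_{i\in A}|x_i|$.

**Lemma 3.1.** *Let $\Gamma_0\supset\dots\supset\Gamma_n$ and $|\Gamma_0|\le K$. Put*
$$\ell_k=\|x_{\Gamma_k}\|_1,\qquad w_k=\max_{\emptyset\ne A\subset\Gamma_k}|A|^{-r}\|x_A\|_1.$$
*Suppose that $\ell_n>0$, $R\ge1$, and $\sum_{k<j}\ell_k^{-q'}\le Rw_j^{-q'}$ for all $j\le n$. Then $n<2\cdot8^{q'}RK^{rq'}$.*

*Proof.* Set $\Gamma_{n+1}=\emptyset$, $\ell_{n+1}=0$ and $k_0=0$. While $k_i\le n$, let $k_{i+1}$ be the first $k>k_i$ with $\ell_k\le\ell_{k_i}/2$. The process ends with $k_I=n+1$. Set $k_{I+1}=n+1$.

For $i<I$ put $j=k_{i+1}-1$ and $A_i=\Gamma_j\setminus\Gamma_{k_{i+2}}$. Then
$$\|x_{A_i}\|_1=\ell_j-\ell_{k_{i+2}}>\ell_{k_i}/4,$$
so $w_j\ge\ell_{k_i}/(4|A_i|^r)$. The hypothesis gives
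$$j-k_i\le R(\ell_{k_i}/w_j)^{q'}\le4^{q'}R|A_i|^{rq'}.$$
Hence $k_{i+1}-k_i\le2\cdot4^{q'}R|A_i|^{rq'}$. Since $A_i\subset\Gamma_{k_i}\setminus\Gamma_{k_{i+2}}$, we have $\sum_i|A_i|\le2K$. Summing over $i$ and using $rq'\ge1$, we get $n+1\le2\cdot4^{q'}R(2K)^{rq'}$. ∎

*Proof of Theorem 2.1.* Let $\Gamma_k$ be the set of indices in $T$ not chosen during the first $k$ iterations. Define $\ell_k,w_k$ as in the lemma, and put
$$e_k=\|f_k\|,\qquad S_k=\sup_{g\in\mathcal D}|F_{f_k}(g)|.$$

We first recall the basic estimates of [T4]. The functional $F_{f_k}$ vanishes on $\varphi_1,\dots,\varphi_k$ [T3, Lemma 6.9]. This fact and **A3** give
$$S_k\ell_k\ge F_{f_k}(f-G_k)\ge e_k-\epsilon,\qquad w_k\le V\|f-G_k\|.\tag{3.1}$$
By (2.1), for $u>0$ and a suitable sign,
$$e_{k+1}\le\|f_k\pm ue_k\varphi_{k+1}\|\le e_k(1-utS_k+2\gamma u^q).$$
Choosing $u^{q-1}=tS_k/(4\gamma)$, we obtain
$$e_{k+1}\le e_k\big(1-(VS_k)^{q'}/B\big).\tag{3.2}$$
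We also use the elementary implication, for $a,\theta>0$ and $u\ge0$,
$$0<b\le a(1-u)\quad\Longrightarrow\quad b^{-\theta}\ge a^{-\theta}(1+\theta u).\tag{3.3}$$

**Stage 1: reaching $2\epsilon$.** Let $n_1=\lceil2\cdot32^{q'}BK^{rq'}\rceil$. Since $\mu^{q'}\ge4$,
$$n_1\le(32\mu)^{q'}BK^{rq'}\le n.\tag{3.4}$$
Suppose that $e_{n_1}>2\epsilon$. For $k\le n_1$, (3.1) gives $\ell_k>0$, $S_k\ge e_k/(2\ell_k)$ and $w_k\le2Ve_k$. By (3.2) and (3.3),
$$e_{k+1}^{-q'}\ge e_k^{-q'}+(V/2)^{q'}B^{-1}\ell_k^{-q'},\qquad k<n_1.$$
Therefore, for $j\le n_1$,
$$\sum_{k<j}\ell_k^{-q'}\le B(2/V)^{q'}e_j^{-q'}\le4^{q'}Bw_j^{-q'}.$$
Lemma 3.1 now contradicts the choice of $n_1$. Hence $e_{n_1}\le2\epsilon$. This also settles the case $\epsilon=0$.

**Stage 2: reaching $(1+\delta)\epsilon$.** By homogeneity let $\epsilon=1$. Suppose that $e_n>1+\delta$. For $n_1\le k\le n$ put
$$\Delta_k=e_k-1\in(\delta,1],\qquad\omega_k=\frac{w_k}{2\mu V}.$$
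Apply (2.2) to $x=f_k/e_k$ and $y=(f_0-f)/e_k$. Since $x-y=(f-G_k)/e_k$,
$$F_{f_k}(f-G_k)=2e_k\Big(1-F_{f_k}\Big(\frac{x+y}2\Big)\Big)\ge2e_k\Big(\frac{\|f-G_k\|}{\mu e_k}\Big)^s\ge\omega_k^s.$$
With (3.1) and (3.2) this yields
$$S_k\ell_k\ge\max(\Delta_k,\omega_k^s),\qquad\Delta_{k+1}\le\Delta_k-(VS_k)^{q'}/B.\tag{3.5}$$
We distinguish two cases, so that the constants stay uniform in $s$.

*Case $\nu\ge1/2$.* The maximum in (3.5) is at least $\Delta_k^{1/s'}\omega_k$, and $\ell_k\le K^rw_k$. Thus $VS_k\ge\Delta_k^{1/s'}/(2\mu K^r)$. By (3.3),
$$\Delta_{k+1}^{-\nu}\ge\Delta_k^{-\nu}+\frac{\nu}{(2\mu)^{q'}BK^{rq'}}.$$
Consequently $n-n_1\le2(2\mu)^{q'}BK^{rq'}\delta^{-\nu}$.

*Case $\nu<1/2$.* Now $\theta:=q'/s=q'-1-\nu>1/2$. Put $E_k=\Delta_k+\omega_k^s>\delta$. The sequence $\omega_k$ is nonincreasing, so (3.5) gives
$$E_{k+1}\le E_k-B^{-1}\Big(\frac{VE_k}{2\ell_k}\Big)^{q'}.$$
By (3.3),
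$$E_{k+1}^{-\theta}\ge E_k^{-\theta}+\tfrac12\delta^\nu(V/2)^{q'}B^{-1}\ell_k^{-q'}.$$
Also $E_j^{-\theta}\le(2\mu V)^{q'}w_j^{-q'}$. So Lemma 3.1 applies to $\Gamma_{n_1}\supset\dots\supset\Gamma_n$ with $R=2(4\mu)^{q'}B\delta^{-\nu}$.

In both cases $n-n_1<4(32\mu)^{q'}BK^{rq'}\delta^{-\nu}$. Together with (3.4), this contradicts the assumption on $n$. ∎

## 4. Examples

**Example 1.** Let $X=L_p$, $2\le p<\infty$. Then (2.1) holds with $q=2$ and $\gamma=(p-1)/2$. For $\|x\|,\|y\|\le1$, Clarkson's inequality gives
$$\|(x+y)/2\|\le1-p^{-1}(\|x-y\|/2)^p.$$
Since $2p^{1/p}<3$, (2.2) holds with $s=p$ and $\mu=3$. Thus $\nu=1-2/p$ and $B=4(p-1)V^2t^{-2}$.

The elements $\psi_i$ of $\mathcal{RT}^d_p$ are orthogonal, and $\|\psi_i\|_2\ge2^{-d/2}$. Hence every finite sum $u=\sum c_i\psi_i$ satisfies
$$\sum_{i\in A}|c_i|\le2^{d/2}|A|^{1/2}\|u\|_2\le2^{d/2}|A|^{1/2}\|u\|_p.$$
So **A3** holds with $D=\infty$, $r=1/2$, $V=2^{d/2}$. Apply Theorem 2.1 to each $m$-sparse $f$ and take the infimum of $\|f_0-f\|_p$. This proves (1.2).

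**Example 2.** For $L_p$, $1<p\le2$, we have $q=p$ and $s=2$. By [T4, Examples 2q and 4q], the trigonometric system satisfies **A3** with $r=1/p$, and the univariate Haar system with $r=1/p'$. We obtain, respectively,
$$N(m,\delta)\le C(t,p,d)\,m^{p'-1}\delta^{1-p'/2},\qquad N(m,\delta)\le C(t,p)\,m\,\delta^{1-p'/2}.$$

**Example 3.** We show that the exponents of $t$, $K$ and $\delta$ in Theorem 2.1 are sharp for all $q$, $s$ and $1/q'\le r\le1/s'$. The two-block construction is modelled on [DGHKT, Proposition 4.19].

Put $\varrho=1/(1-r)\in[q,s]$. Give $X=\ell_q\oplus\ell_\varrho$ the norm $(\|u\|_q^s+\|v\|_\varrho^s)^{1/s}$. This lattice is $q$-convex and $s$-concave with constants one, so it satisfies (2.1) and (2.2) by [LT, Theorem 1.f.1]. Its coordinate basis satisfies **A3** with $V=2$ and $D=\infty$.

Define $\lambda,a,n$ by
$$1+\lambda^s=(1+4\delta)^s,\qquad a^{q-1}=t\lambda^{s-1}K^{-r},\qquad n=\lfloor\delta a^{-q}\rfloor.$$
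Let $f_0=(u,v)$, where $v$ has $K$ equal nonzero coordinates and norm $\lambda$. Let $u$ have $n$ coordinates equal to $a$, and further coordinates in $[0,a]$ of total $\ell_q$-norm one.

Up to a common factor, the norming functional equals $\lambda^{s-1}K^{-r}$ on the support of $v$, and $\|u\|_q^{s-q}u_i^{q-1}$ at the $i$th coordinate of $u$. The first component of the residual keeps norm at least one as the coordinates equal to $a$ are removed. So the WCGA may remove these $n$ coordinates first. Then
$$\|f_n\|=1+4\delta>(1+\delta)^2\ge(1+\delta)\sigma_K(f_0).$$
Since $\lambda^s\le5^s\delta$, we conclude that
$$N(K,\delta)>\delta a^{-q}\ge c(q,s)\,t^{-q'}K^{rq'}\delta^{-\nu}.$$

## 5. Lower bounds for the trigonometric system

It suffices to prove (1.3) for $d=1$. Indeed, if a residual depends only on $x_1$, its norming functional vanishes on all dictionary elements involving other variables. So a univariate realization is also a $d$-variate one, while $\sigma_m$ can only decrease.

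In this section $C,c,C_i,c_i$ are absolute positive constants. The symbols $\mathbb E$ and $\mathbb P$ refer to normalized measure on a torus. Put
$$J(w)=|w|^{p-2}w,\qquad\|\Phi\|_*=\sup_k|\widehat\Phi(k)|.$$
The functional $F_f$ is a positive multiple of $\psi\mapsto\mathbb E[J(f)\psi]$.

We use the following consequence of the sharp smoothness inequality in $L_u$, $u\ge2$ [BCL]. If $(w,\xi)$ and $(w,-\xi)$ have the same distribution, then
$$\|w+\xi\|_u^2\le\|w\|_u^2+(u-1)\|\xi\|_u^2.\tag{5.1}$$
For $a>0$ let
$$Y_k=a(\cos y_1+\dots+\cos y_k),\qquad\Psi_k(w)=\mathbb E\,J(w+Y_k)\quad(w\in\mathbb R).$$
The function $\Psi_k$ is odd. If $g$ does not depend on the $y_i$, repeated use of (5.1) gives
$$\|g+Y_k\|_u^2\le\|g\|_u^2+uka^2.\tag{5.2}$$

### 5.1. Forcing the choices of the algorithm

We add many small cosines to a function $g$, in such a way that the WCGA spends its iterations removing them.

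**Lemma 5.1.** *Let $g$ be a real Riemann integrable Borel function of $v\in\mathbb T^j$. Let $H$ be a linear combination of at most $m$ of the functions $1,\cos(k\cdot v),\sin(k\cdot v)$. Suppose that*
$$\|g\|_p^2>(1+\delta)^2\big(\|g-H\|_p^2+pna^2\big),\tag{5.3}$$
$$\frac{pa}8\,\mathbb E|g+Y_{k-1}|^{p-2}>t\|\Psi_k(g)\|_*,\qquad1\le k\le n.\tag{5.4}$$
*Then $N(m,\delta)\ge n+1$ for the univariate trigonometric system.*

*Proof.* **Step 1.** We first work on $\mathbb T^{j+n}$ with $\Phi=g+Y_n$. Let $\kappa=\|\cos\|_p\le1$. An *atom* will mean the constant $1$, or $\kappa^{-1}$ times the sine or cosine of a nonzero integer linear form, taken up to sign.

Fix $I\subset\{1,\dots,n\}$. By Jensen's inequality and strict convexity, the unique best approximant to $\Phi$ from $\operatorname{span}\{\cos y_i:i\in I\}$ leaves the residual
$$\Phi_I=g+a\sum_{i\notin I}\cos y_i.$$
Suppose $k=n-|I|\ge1$. The number $s_k=\mathbb E[J(\Phi_I)\cos y_i]$ is the same for all $i\notin I$. We claim that
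$$s_k>t\sup_\psi\big|\mathbb E[J(\Phi_I)\kappa\psi]\big|,\tag{5.5}$$
where $\psi$ runs over all atoms other than $\kappa^{-1}\cos y_i$, $i\notin I$.

For real $w$ and $l\ge1$, integration by parts gives
$$A_l(w):=\mathbb E[J(w+a\cos y)\cos ly]=\frac al\,\mathbb E[J'(w+a\cos y)\sin y\sin ly].$$
For $l\ge2$ we have $|\sin ly|<l|\sin y|$ almost everywhere, so $|A_l(w)|<A_1(w)$. Restricting the integral to a half-circle where $w\cos y\ge0$, we also get
$$A_1(w)\ge\tfrac14a(p-1)|w|^{p-2}.$$
For $i\notin I$ put $W=\Phi_I-a\cos y_i$. Then $s_k=\mathbb EA_1(W)$, which is at least the left side of (5.4). There are three kinds of atoms to consider.

- If $\psi$ depends only on $v$, its term in (5.5) is at most $\|\Psi_k(g)\|_*$, and (5.4) applies.
- If $\psi$ depends on some $y_i$ with $i\in I$, its term is zero.
- Otherwise $\kappa\psi=\pm\cos(ly_i+\omega)$ with $i\notin I$, $l\ge1$, and $\omega$ independent of $y_i$. Its term is $|\mathbb E[A_l(W)\cos\omega]|$. This is less than $s_k$, because either $l\ge2$ or $|\cos\omega|<1$ almost everywhere. By the Riemann–Lebesgue lemma, the supremum of these terms is also less than $s_k$.

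This proves (5.5).

**Step 2.** For a large integer $\lambda$ put
$$\pi_\lambda(x)=(x,\lambda x,\dots,\lambda^{j+n-1}x),\qquad f_0=\Phi\circ\pi_\lambda.$$
The induced map of frequencies is injective on any fixed finite set once $\lambda$ is large. Hence $\mathbb E[U\circ\pi_\lambda]\to\mathbb EU$ for trigonometric polynomials $U$, and therefore for Riemann integrable Borel functions $U$.

It follows that the convex functions
$$(c_i)_{i\in I}\mapsto\Big\|\Big(\Phi-\sum_{i\in I}c_i\cos y_i\Big)\circ\pi_\lambda\Big\|_p$$
converge pointwise, hence locally uniformly, to a function with the unique minimizer $(a,\dots,a)$. So their minimizers converge to this point. The corresponding residuals $f_{I,\lambda}$ of $f_0$ thus satisfy $\|f_{I,\lambda}-\Phi_I\circ\pi_\lambda\|_\infty\to0$.

Given $\varepsilon>0$, take a real trigonometric polynomial $P$ with $\|J(\Phi_I)-P\|_1<\varepsilon$. For large $\lambda$ we have $\|J(f_{I,\lambda})-P\circ\pi_\lambda\|_1<\varepsilon$, and $P\circ\pi_\lambda$ has the same Fourier coefficients as $P$, relabelled. Since (5.5) is strict, it persists for $f_{I,\lambda}$ and the univariate dictionary when $\varepsilon$ is small and $\lambda$ is large.

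There are finitely many sets $I$. So for large $\lambda$ the WCGA may choose the $n$ functions $\kappa^{-1}(\cos y_i)\circ\pi_\lambda$ in its first $n$ iterations, each time taking the remaining one of largest correlation. Then $\|f_n\|_p\to\|g\|_p$ as $\lambda\to\infty$, whereas
$$\limsup_{\lambda\to\infty}\sigma_m(f_0)_p\le\|g-H+Y_n\|_p.$$
By (5.2) and (5.3), $\|f_n\|_p>(1+\delta)\sigma_m(f_0)_p$ for large $\lambda$. ∎

The next lemma helps to check (5.4) uniformly in $p$.

**Lemma 5.2.** *Let $0<\beta\le1$, $|g|\le1$ and $\mathbb P(|g|\ge1/2)\ge\beta/p$. If $pa\le1$ and $pna^2\le1$, then*
$$\|\Psi_k(g)\|_1\le C(\beta)\,\mathbb E|g+Y_{k-1}|^{p-2},\qquad1\le k\le n.$$

*Proof.* Let $W=g+Y_{k-1}$. By symmetry of $Y_{k-1}$, $\mathbb P(|W|\ge1/2)\ge\beta/(2p)$. Hence both $(\mathbb E|W|^{p-2})^{1/p}$ and $\|W\|_{p-1}$ are at least $\beta/8$. By (5.2), $\|W\|_{2p-2}^2\le3$. Hölder's inequality gives
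$$\mathbb E|W|^{p-1}\le(\mathbb E|W|^{p-2})^{1-1/p}(\mathbb E|W|^{2p-2})^{1/p}\le\frac{24}\beta\,\mathbb E|W|^{p-2}.$$
Finally, $\|\Psi_k(g)\|_1\le(\|W\|_{p-1}+a)^{p-1}\le e^{8/\beta}\,\mathbb E|W|^{p-1}$. ∎

### 5.2. A useful sparse polynomial with small correlations

Let $\varepsilon_0,\varepsilon_1,\dots$ be the Rudin–Shapiro signs. They satisfy $|\sum_{j<M}\varepsilon_je^{ijx}|\le5\sqrt M$ for all $M$ and $x$ [R1].

Fix $M$, and divide $[\pi/2,3\pi/2]$ into $M$ equal intervals. On the $j$th interval let $\zeta$ be $\varepsilon_j$ times the symmetric tent function of height one. Put $\zeta=0$ elsewhere on $\mathbb T$. Then $\|\zeta\|_2^2=1/6$ and $\mathbb P(|\zeta|\ge1/2)=1/4$.

If $\Psi$ is an odd bounded Borel function on $[-1,1]$, then $\Psi(\zeta)$ is a sum of disjoint, equally spaced translates of one function, with signs $\varepsilon_j$. Therefore
$$\|\Psi(\zeta)\|_*\le5M^{-1/2}\|\Psi(\zeta)\|_1.\tag{5.6}$$
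Since $\zeta$ is $M$-Lipschitz, convolution with a Jackson kernel gives a trigonometric polynomial $Z$ of degree at most $CM$ with $|Z|\le1$ and $|Z-\zeta|\le1/10$.

The next lemma is a quantitative form of the idea behind the examples of Schwartz and Malliavin on the failure of spectral synthesis; see [R2, Chapter 7].

**Lemma 5.3.** *Let $h(z)=\frac17(\cos z_1+\dots+\cos z_7)$, $0<\eta\le1/4$, and $b_\eta=\operatorname{sign}(h)\,\mathbf 1_{\{\eta\le|h|\le2\eta\}}$. Then $\|b_\eta\|_1\ge c\eta$ and $\|b_\eta\|_*\le C\eta^2$.*

*Proof.* At each point, the second or the third derivative of $u\cos x-lx$ has modulus at least $|u|/\sqrt2$. Van der Corput's lemma [S, Chapter VIII] gives
$$|\mathbb Ee^{i(u\cos x-lx)}|\le C(1+|u|)^{-1/3}$$
uniformly in $l$. So the image under $h$ of the measure $e^{-ik\cdot z}d\mathbb P(z)$ has Fourier transform bounded by $C(1+|u|)^{-7/3}$. By Fourier inversion it has a $C^1$ density $\varrho_k$ with $|\varrho_k'|\le C$, uniformly in $k\in\mathbb Z^7$. Hence
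$$|\widehat{b_\eta}(k)|=\Big|\int_\eta^{2\eta}\big(\varrho_k(w)-\varrho_k(-w)\big)\,dw\Big|\le C\eta^2.$$
Each $\cos z_i$ has density at least $1/\pi$ on $(-1,1)$. Thus $\varrho_0\ge c$ on $[-1/2,1/2]$, which gives the bound for $\|b_\eta\|_1$. ∎

On $\mathbb T^8$ define
$$b(x,z)=b_\eta(z)\operatorname{sign}(\zeta(x))\,\mathbf 1_{\{|\zeta(x)|\ge1/2\}},\qquad\theta=\mathbb P(b\ne0).$$
The function $b$ takes the values $0,\pm1$. It is Riemann integrable, since the level sets of $h$ have measure zero. By (5.6) and Lemma 5.3, for some $c_1\le1$,
$$\theta\ge c_1\eta,\qquad\|b\|_*\le C\eta\theta M^{-1/2}.\tag{5.7}$$

We also need the cutoff polynomial
$$\phi(x)=\sum_{i=M}^{2M-1}\binom{2M-1}i\big(\sin^2\tfrac x2\big)^i\big(\cos^2\tfrac x2\big)^{2M-1-i}.$$
It satisfies $0\le\phi\le1$, $\phi\ge1/2$ on $[\pi/2,3\pi/2]$, and $\phi(x)\le4^M\sin^{2M}(x/2)\le|x|^{2M}$.

Put $R(x,z)=h(z)Z(x)\phi(x)$. This polynomial has at most $C_1M$ terms, and
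$$|R|\le\min(1,|x|^{2M})\quad(|x|\le\pi),\qquad bR\ge\eta/5\quad\text{where }b\ne0.\tag{5.8}$$

**Lemma 5.4.** *Let $\tau=c_1/160$ and $\alpha=\tau/10$. If $1/(2p)\le\eta\le1/4$, then*
$$\|b-\tau R\|_p\le(1-\alpha\eta)\|b\|_p.$$

*Proof.* By (5.8), $\|b-\tau R\|_p^p\le\theta(1-2\alpha\eta)^p+\tau^p$. The mean value theorem, (5.7) and the inequality $p\le2^{p-1}$ give
$$\theta\big[(1-\alpha\eta)^p-(1-2\alpha\eta)^p\big]\ge c_1\alpha p\eta^22^{1-p}\ge\frac{4\tau^2}p2^{1-p}\ge\tau^24^{2-p}\ge\tau^p.$$
Since $\|b\|_p^p=\theta$, the lemma follows. ∎

### 5.3. Proof of (1.3)

Take $M=\lfloor m/C_1\rfloor$, with $C_1$ so large that both $Z$ and $R$ have at most $m$ terms. The constant $m_0$ is chosen last. It ensures that $M\ge m/(2C_1)$ and that $pa\le1$ in Cases 1 and 2. We use that $N(m,\delta)$ is nonincreasing in $\delta$.

For $g\ne0$ and $\delta\le1/4$, condition (5.3) follows from
$$\|g-H\|_p\le(1-4\delta)\|g\|_p,\qquad pna^2\le\delta\|g\|_p^2.\tag{5.9}$$
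Indeed, $(1+\delta)^2((1-4\delta)^2+\delta)\le(1+3\delta)(1-3\delta)<1$.

**Case 1: $\alpha/16\le\delta\le1$.** Take
$$g=\zeta,\qquad H=Z,\qquad a=\frac{C_2t}{p\sqrt M},\qquad n=\Big\lfloor\frac1{100pa^2}\Big\rfloor.$$
Condition (5.3) holds because $1/6>8/100$. For large $C_2$, condition (5.4) follows from (5.6) and Lemma 5.2 with $\beta=1/2$. Lemma 5.1 gives $N(m,\delta)\ge cpt^{-2}M$, which is (1.3) in this range.

**Case 2: $\alpha/(8p)\le\delta\le\alpha/16$.** Take $\eta=4\delta/\alpha\in[1/(2p),1/4]$ and
$$g=b,\qquad H=\tau R,\qquad a=\frac{C_3t\delta}{p\sqrt M},\qquad n=\Big\lfloor\frac{\delta\|b\|_p^2}{pa^2}\Big\rfloor.$$
Lemma 5.4 gives (5.9). Since $\Psi_k(b)=\Psi_k(1)b$, (5.7) gives
$$\|\Psi_k(b)\|_*\le C\delta M^{-1/2}\|\Psi_k(b)\|_1.$$
Lemma 5.2 with $\beta=c_1/2$ now yields (5.4) for large $C_3$. Also $\|b\|_p^2\ge(c_1/(2p))^{2/p}\ge c_1/4$. Therefore
$$N(m,\delta)\ge cpt^{-2}M\delta^{-1},$$
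which implies (1.3). By monotonicity, this bound extends to $\alpha/(40p)\le\delta\le\alpha/(8p)$ with $c/5$ in place of $c$.

**Case 3: $\delta\le\alpha/(40p)$.** Here we add to $b$ a rapidly oscillating function, supported where $R$ is very small. Take $\eta=1/(2p)$, and define $L,\vartheta>0$ by
$$L^p=\frac{\alpha\theta}{40p\delta},\qquad\vartheta^{4M}=\frac{\delta L^2}p.$$
Then
$$L^p\ge\theta,\qquad p\delta L^2=(p\delta)^{1-2/p}(\alpha\theta/40)^{2/p}\le1,\qquad\delta L^2\le\delta^{1-2/p}.\tag{5.10}$$
In particular $\vartheta\le1$, so $b$ vanishes on $\Omega=\{|x|\le\vartheta\}$.

Divide $[-\vartheta,\vartheta]$ into $Q$ equal intervals, where $Q$ is chosen below. Let $\xi(x)=\varepsilon_j$ on the $j$th interval and $\xi=0$ elsewhere. As in (5.6), $\|\xi\|_*\le5Q^{-1/2}$. Put
$$\Lambda=L(\pi/\vartheta)^{1/p},\qquad g=b+\Lambda\xi,\qquad H=\tau R.$$
Then $\|g\|_p^p=\theta+L^p\le2L^p$.

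By Lemma 5.4, the complement of $\Omega$ contributes to $\|g-H\|_p^p$ at most
$$\theta\Big(1-\frac\alpha{2p}\Big)^p\le\theta-\frac{\alpha\theta}4=\theta-10p\delta L^p.$$
The shift $z\mapsto z+(\pi,\dots,\pi)$ changes the sign of $R$ and preserves $\xi$. So by (5.1) and (5.8), the set $\Omega$ contributes at most
$$(L^2+p\vartheta^{4M})^{p/2}=L^p(1+\delta)^{p/2}\le L^p(1+p\delta).$$
Adding the two bounds, we get
$$\|g-H\|_p^p\le\|g\|_p^p-9p\delta L^p\le(1-4p\delta)\|g\|_p^p\le(1-4\delta)^p\|g\|_p^p.$$
Thus (5.9) holds with
$$a=\frac{C_4t\delta L^2}{p\,\vartheta^{2/p}\sqrt M},\qquad n=\Big\lfloor\frac{\delta L^2}{pa^2}\Big\rfloor.$$

It remains to check (5.4). By (5.10), $pna^2\le1/p$. Hence (5.2) gives $|\Psi_k(1)|\le\|1+Y_k\|_p^{p-1}\le2$ for $k\le n$. We have
$$\Psi_k(g)=\Psi_k(1)b+\Psi_k(\Lambda)\xi,$$
and $a,n,\Lambda$ do not depend on $Q$. So for large $Q$, (5.7) gives
$$\|\Psi_k(g)\|_*\le\frac{C\theta}{p\sqrt M}\le\frac{C_5\delta L^p}{\sqrt M},\qquad1\le k\le n,$$
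with $C_5$ independent of $C_4$. On the other hand, by symmetry of $Y_{k-1}$,
$$\frac{pa}8\,\mathbb E|g+Y_{k-1}|^{p-2}\ge\frac{pa}{16}\Lambda^{p-2}\frac\vartheta\pi=\frac{pa}{16}L^{p-2}\Big(\frac\vartheta\pi\Big)^{2/p}\ge\frac{C_4t\delta L^p}{16\pi\sqrt M}.$$
So (5.4) holds if $C_4>16\pi C_5$.

Finally, $\vartheta^{4/p}=(\delta L^2/p)^{1/(pM)}\ge\frac12(\delta L^2)^{1/M}$. Lemma 5.1 and (5.10) give
$$N(m,\delta)\ge\frac{pM\vartheta^{4/p}}{C_4^2t^2\delta L^2}\ge cpt^{-2}M(\delta L^2)^{-(1-1/M)}\ge cpt^{-2}M\delta^{-(1-2/p)(1-1/M)}.$$
This proves (1.3) and completes the proof of Theorem 1.2. ∎

*Proof of Corollary 1.1.* Let $\nu=1-2/p>0$, and let $C$ be the constant in Theorem 1.2. We may assume $m_0\ge2C$. By (1.3), $N(m,\delta)\to\infty$ as $\delta\to0$. Hence $\mathcal L(m,n)>1$ for every $n$.

The upper estimate follows from (1.2) with $\delta^\nu=C2^dpt^{-2}m/n$. For the lower estimate take $\delta^\nu=m/(An)$ with $A\ge1$. If $m\le n\le2^m$, then (1.3) gives $N(m,\delta)\ge c2^{-C}A^{1/2}n$. This exceeds $n$ for a large absolute $A$, so $\mathcal L(m,n)>1+\delta$. ∎

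## 6. Discussion

The exponent of $K$ in Theorem 2.1 depends only on smoothness and on **A3**. The exponent of $\delta$ measures the gap between the smoothness and the convexity of the space. By Corollary 2.1 and Example 3, these hypotheses guarantee the Lebesgue constant one exactly when $q=s=2$. Theorem 1.2 shows that in $L_p$, $p\ge2$, the trigonometric system already realizes the worst possible dependence on $\delta$.

The factor $2^d$ in (1.2) comes from the normalization of tensor products. For the system $1,\cos(k\cdot x),\sin(k\cdot x)$ on $\mathbb T^d$, normalized in $L_p$, we have $V=\sqrt2$. Both estimates of Theorem 1.2 then hold with constants independent of $d$.

Two questions are not settled here. For fixed $m$ and $\delta\to0$, the exponents in (1.2) and (1.3) differ by $O(1/m)$. For $1<p<2$, we have not shown that the exponent of $\delta$ in Example 2 is sharp for the trigonometric or the Haar system.

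## References

[BCL] K. Ball, E. Carlen, E. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* 115 (1994), 463–482.

[DGHKT] S. Dilworth, G. Garrigós, E. Hernández, D. Kutzarova, V. Temlyakov, Lebesgue-type inequalities in greedy approximation, *J. Funct. Anal.* 280 (2021); arXiv:1909.13536.

[G] G. Garrigós, The Weak Chebyshev Greedy Algorithm (WCGA) in $L^p(\log L)^\alpha$ spaces, arXiv:2209.05404.

[LT] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.

[LivT] E. Livshitz, V. Temlyakov, Sparse approximation and recovery by greedy algorithms, *IEEE Trans. Inform. Theory* 60 (2014).

[NP] H. Nguyen, G. Petrova, Greedy strategies for convex optimization, *Calcolo* 54 (2017); arXiv:1401.1754.

[R1] W. Rudin, Some theorems on Fourier coefficients, *Proc. Amer. Math. Soc.* 10 (1959), 855–859.

[R2] W. Rudin, *Fourier Analysis on Groups*, Interscience, 1962.

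[S] E. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[T1] V. Temlyakov, Greedy algorithms in Banach spaces, *Adv. Comput. Math.* 14 (2001), 277–292.

[T2] V. Temlyakov, Nonlinear methods of approximation, *Found. Comput. Math.* 3 (2003), 33–107.

[T3] V. Temlyakov, *Greedy Approximation*, Cambridge University Press, 2011.

[T4] V. Temlyakov, Sparse approximation and recovery by greedy algorithms in Banach spaces, *Forum Math. Sigma* 2 (2014), e12.

[Z] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, *IEEE Trans. Inform. Theory* 57 (2011).
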